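# Learning BosonSampling interferometers with few photon counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ ideal single photons enter a Haar-random interferometer with $(1+c)n\le m\le\mathrm{poly}(n)$ modes. For every fixed $\delta>0$, we show that photon counts at any prescribed set of at least $n^\delta$ outputs determine the amplitudes from all $n$ occupied inputs to those outputs, up to unobservable symmetries. With high probability, any fixed inverse-polynomial accuracy is reached with polynomially many shots and polynomial classical time. No phase reference is used, and the input never changes. In particular, these BosonSampling distributions can be learned from their own samples. Conversely, for $\log^2n\le r\le n^{1/10}$, even coarse recovery from $r$ outputs requires $n^{\Omega(\log n/\log r)}$ copies, whatever measurement is made.

---

Iosue *et al.* [1] showed that the states produced in BosonSampling [2] can be learned efficiently, answering a question of Aaronson and Grewal [3]. Their algorithm takes phase-sensitive fourth moments of all output modes as its input. A BosonSampling experiment records much less. It has no local oscillator, and its detectors only count photons. If some outputs are unmonitored, the observed state is mixed and may have far fewer modes than there are photons. *How many photon counters does it take to learn the interferometer?*

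We show that any positive power of $n$ suffices, and that $n^{o(1)}$ modes (above $\log^2 n$) do not suffice even with arbitrary measurements. The idea is that high moments of one counter imitate a local oscillator for the others. The imitation is crude, but it is good enough to isolate the contribution of each input photon. These contributions can then be used to remove the error.

*Setting and results.—* Let $U\in\mathrm U(m)$ be Haar random. One photon enters each of the first $n$ inputs, and the photons are indistinguishable. Number-resolving detectors monitor $r$ outputs, chosen independently of $U$ and labelled $1,\dots,r$. Detector $j$ has an unknown efficiency $\lambda_j$ and reports a count $N_j$. The unknown is the $r\times n$ matrix $B_{jk}=\sqrt{\lambda_j}\,U_{jk}$.

Rephasing rows, rephasing or permuting columns, and conjugating all entries leave the law of the counts unchanged. Write $d(B',B)$ for the Frobenius distance minimized over these symmetries.

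**Theorem 1.** *Fix $c,\delta>0$ and $C>1$. Suppose that $(1+c)n\le m\le n^C$, $n^\delta\le r\le m$ and $\lambda_j\ge n^{-C}$. There is a classical algorithm that takes $\mathrm{poly}(n)$ samples of $(N_1,\dots,N_r)$, runs in time $\mathrm{poly}(n)$, and returns $B'$ with*
$$d(B',B)\le n^{-C}.$$
*It succeeds with probability $1-n^{-\Omega(1)}$ over $U$, the samples and its own randomness. The polynomials depend on $c,\delta,C$.*

**Corollary 2.** *Under the same assumptions, one can learn in polynomial time a linear-optical network whose count distribution is within total variation distance $n^{-C}$ of the true one. If $r=m$ and there is no loss, the output state is also learned to trace distance $n^{-C}$, up to output phases and complex conjugation.*

This includes linearly many modes, where there is evidence for hardness of sampling once $m\ge2.1n$ [4].

**Theorem 3.** *Let $m$ be as above, let $\lambda_j=1$, and let $\log^2n\le r\le n^{1/10}$. Consider any joint measurement on at most $n^{\log n/(10\log r)}$ copies of the state of the $r$ modes. The probability that it returns $B'$ with $d(B',B)\le\frac14\sqrt{rn/m}$ is $o(1)$.*

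Here $\sqrt{rn/m}$ is the typical Frobenius norm of $B$. Theorem 3 is proved in the End Matter, and the other two statements in the Supplemental Material.

*A counter as a local oscillator.—* Normal ordering gives
$$\mathbb E\prod_j(1+x_j)^{N_j}=\mathbb E_y\prod_{l=1}^n\Big(1+\Big|\sum_jy_jB_{jl}\Big|^2\Big),$$
where the $y_j$ are independent circular Gaussians of variance $x_j$. Put $g_{jl}=(n/\mathbb EN_j)^{1/2}B_{jl}$. The matrix $G=(g_{jl})$ does not depend on the efficiencies, and $\sum_l|g_{jl}|^2=n$.

Choose a row $o$, and replace $y_o$ by a real variable $u$:
$$Z(u;x)=\mathbb E_y\prod_l\Big(1+\Big|ug_{ol}+\sum_{j\ne o}y_jg_{jl}\Big|^2\Big).$$
Averaging over $y_o$ would turn $u^{2d}$ into $d!\,x_o^d$. Hence, for a set $S\not\ni o$ of rows and $x^S=\prod_{j\in S}x_j$,
$$[u^{2d}x^S]Z=\frac1{d!}\Big(\frac n{\mathbb EN_o}\Big)^d\,\mathbb E\Big[\binom{N_o}{d}\prod_{j\in S}\frac{nN_j}{\mathbb EN_j}\Big].\tag{1}$$
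Thus $Z$ is measurable, although $u$ enters like a coherent amplitude. We work with
$$W=\hbar\log Z(u;\hbar x),\qquad \hbar=n^{-1/2}.$$

The coefficients of $W$ are sums over connected graphs, and each independent cycle costs a factor $\hbar$. Among the trees, the stars carry the phase-sensitive tensors $\sum_lg_{al}\bar g_{bl}g_{a'l}\bar g_{b'l}\cdots$. Their leaves are the overlaps
$$h_{ao}=\hbar\sum_l\bar g_{al}g_{ol}\quad(a\ne o),\qquad h_{oo}:=0.$$

*Learning the columns.—* The algorithm has three stages.

1. Estimate $h$ from two- and three-mode correlations.
2. Average over $o$, with weights built from $h$, to single out the stars. The remaining noise is much larger than the contribution of one column. However, it is almost orthogonal to each such contribution, so every column can be found approximately.
3. Test $W$ against many copies of an approximate column $k$. This suppresses all graphs that avoid $k$ by any desired power of $n$. What remains gives equations for $G$ that can be solved by a contracting iteration.

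The third stage cannot iterate on $G$ alone. When $r\ll n$, a small change in $G$ can cause a large change in the low-order sums. We therefore carry certain sums of trees as additional unknowns, and estimate them by regression across columns.

*Comparison with earlier work.—* The algorithm of Ref. [1] handles every Gaussian unitary and every Fock input, but needs phase-sensitive access to all modes. The fermionic algorithm of Ref. [3] uses several measurement bases, and that paper explains why counts alone pose a harder problem. Methods for characterizing interferometers vary the input [5] or use an entangled source with heterodyne detection [6]. Recent work fits Gaussian boson samplers to their samples by optimization [7] and estimates training gradients for boson-sampling models [8]. We know of no published polynomial-time recovery guarantee from the counts of one fixed Fock input, even for $r=m$.

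Several ingredients have precedents. Recovering more sources than sensors from high-order statistics is standard when amplitudes are observed [9]. Reading phases from cycles is familiar from principal minor problems [10]. Our second stage uses the spectral clipping and random contraction of Schramm and Steurer [11], analyzed by removing one column as in the cavity method. The lower bound uses pigeonhole moment matching, in the spirit of Ref. [12].

*Conclusion.—* For Haar-random networks, the threshold for polynomial learnability is $r=n^{\Omega(1)}$, both with photon counters and with arbitrary measurements. The exponents in Theorem 1 are very large, so the algorithm is not practical as stated. The proof does not cover input-dependent loss, partial distinguishability, or $m=n$. In the last case all the overlaps $h_{ao}$ vanish.

# End Matter

## Proof of the lower bound

We use the notation $\lesssim$, the concentration inequality and Lemma S1(a) from the Supplemental Material. None of these requires $r\ge n^\delta$. Norms in this section are unnormalized.

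Put $\mu=n/m$. With probability $1-o(1)$, the columns $b_l$ of $B$ satisfy $|b_l|^2\lesssim r/m$, and $\|BB^\dagger-\mu I\|\lesssim\mu r\hbar$. Call such $B$ typical.

The normally ordered characteristic function of the observed state $\rho_B$ is $e^{-\mu|y|^2}f_B(y,\bar y)$, where
$$f_B(y,y')=e^{\mu\, y\cdot y'}\prod_l(1-w_l),\qquad w_l=(\bar b_l\cdot y)(b_l\cdot y').$$

Let $\theta$ be the thermal state with mean occupation $\mu$ per mode, let $\theta_z$ be its displacement by $z$, and put $\kappa=\sqrt{\mu(1+\mu)}\ge\sqrt2\,\mu$. Normal ordering gives
$$\theta^{-1/2}\theta_z\theta^{-1/2}=e^{-|z|^2/(1+\mu)}e^{z\cdot a^\dagger/\kappa}e^{\bar z\cdot a/\kappa}.$$
Therefore $\mathrm{Tr}(\theta^{-1/2}\theta_z\theta^{-1/2}\theta_{z'})=e^{2\mathrm{Re}(\bar z\cdot z')/\kappa}$.

The function attached to $\theta_z$ is $e^{y\cdot\bar z-y'\cdot z}$. These functions have the same inner products when $y,y'$ are independent circular Gaussians of covariance $I/\kappa$. They span a dense subspace of the square-integrable entire functions. Hölder's inequality $\|X\|_1\le\|\theta^{-1/4}X\theta^{-1/4}\|_2$ and density now give
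$$\|\rho_B-\rho_{\tilde B}\|_1^2\le\mathbb E|f_B-f_{\tilde B}|^2.\tag{2}$$

For complex $w$ we have $|(1-w)e^w|\le e^{(1+1/e)|w|}$. Indeed, at fixed $|w|$ the logarithm is at most $|w|^2/2$ if $|w|\le2$, and at most $|w|+\log(|w|-1)$ otherwise. For typical $B$ this yields
$$|f_B|^2\le e^{1.39\mu(|y|^2+|y'|^2)}.$$
So the region $\kappa(|y|^2+|y'|^2)>n^{1/5}$ contributes $e^{O(r)-\Omega(n^{1/5})}$ to (2).

On the remaining region, $|w_l|\le n^{-2/3}$ and $f_B=O(1)$. Put $d=\lfloor\log n/(3\log r)\rfloor\ge3$. Truncating $\sum_l\log(1-w_l)$ after degree $d$ costs $O(n^{-d/2})$. The truncation depends only on the sums $\sum_lb_l^\alpha\bar b_l^{\alpha'}$ with $|\alpha|=|\alpha'|\le d$, of which there are at most $dr^{2d}$.

Round these sums to precision $n^{-Kd}$, for a large constant $K$. This divides the typical matrices into $\exp(O(d^2r^{2d}\log n))\le e^n$ cells. States in one cell are $O(n^{-d/2})$ apart. Since $d/2\ge\log n/(8\log r)$, replacing each state by a representative of its cell changes the success probability by $o(1)$.

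Fix any matrix $B''$. The quantity $\sqrt m\,\|B-B''\|_F$ is 1-Lipschitz in $\sqrt m\,U$ and has second moment at least $rn$. It is therefore at most $\frac12\sqrt{rn}$ with probability $e^{-\Omega(rn)}$. A constant-precision net of the symmetries has $e^{O(n\log n)}$ elements, and $r\ge\log^2n$. So any fixed answer succeeds on typical $B$ with probability $e^{-\Omega(rn)}$. Summing over the $e^n$ cells proves Theorem 3. ∎

# Supplemental Material

## S1. Preliminary lemmas

We may assume that $\delta\le1/2$ and that $n$ is large. Set
$$\eta=n^{-\delta/2},\qquad\gamma=\eta^{1/6},\qquad\sigma=1-n/m.$$

All degrees and numbers of indices are bounded in terms of $c,\delta,C$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le Y\log^Kn$ for such a bounded $K$. Rows are $a,b,j,o$, and columns are $k,l$. **Inner products and norms of arrays are normalized averages over their indices.** To *clip* an estimate is to project it onto a disk of polylogarithmic radius known to contain the true value. This never increases its error.

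We use two standard facts.

*Bessel's inequality.* The sum $\sum_p|\langle w_p,z\rangle|^2$ is at most $\|z\|^2$ times the largest absolute row sum of the Gram matrix of the $w_p$.

*Concentration* [13, Thm. 5.17]. If $F$ is an $L$-Lipschitz function of $\sqrt m\,U$ in the unnormalized Frobenius norm, then $\Pr(|F-\mathbb EF|\ge x)\le2e^{-\Omega(x^2/L^2)}$. This also holds conditionally on boundedly many rows.

A *power sum* is an expression
$$\hbar\sum_l\prod_jg_{jl}^{\alpha_j}\bar g_{jl}^{\alpha'_j},\qquad|\alpha|=|\alpha'|.$$
Its *charge* is $\alpha-\alpha'$. It is *charged* if this vector is nonzero, in which case it is nonzero in at least two rows. Two power sums are *partners* if their charges are opposite. The entries $g_{al}$ and $\bar g_{al}$ are partners of each other and of nothing else.

**Lemma S1.** *With probability $1-n^{-\omega(1)}$, the following hold for all choices of indices.*

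*(a) Entries and charged power sums are $\lesssim1$. For $a\ne b$, $\mathrm{avg}_l(|g_{al}|^2-1)(|g_{bl}|^2-1)\lesssim\hbar$.*

*(b) Let $J$ be one of boundedly many prescribed sets of $\Omega(r)$ rows. Let $X(a)$ be a product of charged power sums and entries, involving row $a$ and a bounded set $R$ of other rows, with equal degrees in $g_a$ and $\bar g_a$. If some factor has degree one in row $a$ and has no partner among the other factors, then $\mathrm{avg}_{a\in J\setminus R}X(a)\lesssim\eta$.*

*(c) For a product $X$ as in (b) whose factors are among $h_{ab},g_{al}$ and their conjugates, with or without partners, the average is within $\tilde O(\eta)$ of its mean for independent circular Gaussians $h_{ab},g_{al}$ of variances $\sigma$ and $1$.*

*Proof.* First use $\sqrt m\,U_{jl}$ in place of $g_{jl}$. Concentration bounds the entries by $\log n$. With the entries clipped, a power sum is $\tilde O(1)$-Lipschitz. If it is charged, it has mean zero by invariance under row phases. The last expression in (a) has mean $O(1/m)$ and Lipschitz constant $\tilde O(\hbar)$.

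The same argument gives $\mathrm{avg}_l\,m|U_{jl}|^2=1+\tilde O(\hbar)$. Passing to $G$ therefore multiplies each row by $1+\tilde O(\hbar)$, which affects none of the claims. This proves (a).

For (b) and (c), condition on the rows in $R$, and clip entries and power sums. The average is then $\tilde O(r^{-1/2})$-Lipschitz, so it is within $\tilde O(\eta)$ of its conditional mean. Clipping changes that mean negligibly, because all variables are polynomially bounded and (a) fails with probability $n^{-\omega(1)}$.

The full row $a$ is uniform on a sphere in the orthogonal complement of the rows in $R$. By homogeneity, at the cost of a factor $1+O(1/m)$, we may take it to be Gaussian with
$$\mathbb E\,g_{al}\bar g_{al'}=\delta_{ll'}-\frac1m\sum_{b\in R}g_{bl}\bar g_{bl'}.$$
Integrate by parts in the linear factor $\sum_lF_lg_{al}$. The conjugate case is the same. Its contraction with another factor $P$ is
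$$\sum_lF_l\frac{\partial P}{\partial\bar g_{al}}-\frac1m\sum_{b\in R}\Big(\sum_lF_lg_{bl}\Big)\Big(\sum_l\bar g_{bl}\frac{\partial P}{\partial\bar g_{al}}\Big).$$

Suppose both factors are power sums and are not partners. The first term is a constant times $\hbar$ times a charged power sum. In the second term, at least one bracket is charged and the other is $\lesssim\sqrt n$. So the contraction is $\lesssim\hbar$. If either factor is an entry and they are not partners, the same bound is immediate from the formula. This proves (b).

The formula also shows that the $h_{ab}$ and $g_{al}$ have covariance $\mathrm{diag}(\sigma,\dots,\sigma,1,\dots,1)+\tilde O(\hbar)$. Wick's formula gives (c). ∎

From now on we assume this event. Its conclusions survive conjugation and arbitrary rephasing of rows and columns, since $X(a)$ has equal degrees in $g_a$ and $\bar g_a$.

Call rows and columns *nodes*, and extend $h$ by $h_{ka}=g_{ak}$ and $h_{ak}=\bar g_{ak}$. The *cycle data* are
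$$|h_{xy}|^2\quad\text{and}\quad\mathrm{Re}(h_{xy}h_{yz}h_{zx}),$$
for distinct nodes of which at most one is a column.

**Lemma S2.** *There is a polynomial-time procedure that draws a random bounded set $Q$ of rows and turns estimates of the cycle data into an array $h'$ with entries $\lesssim1$. With probability $1-n^{-\Omega(1)}$ over $U$ and $Q$, the following holds for all estimates. After rephasing and possibly conjugating $h$,*
$$|h'_{xy}-h_{xy}|\lesssim\gamma^{-1/20}\,\varepsilon_{xy},$$
*where $\varepsilon_{xy}$ is the largest data error within $Q\cup\{x,y\}$. The procedure also applies to the rows alone.*

*If the error arrays are fixed before $Q$ is drawn and have norm at most $\varepsilon$, then $\|G'-G\|\lesssim\gamma^{-1/10}\varepsilon$ with probability $1-n^{-\Omega(1)}$.*

*Proof.* Put $\varrho=\gamma^{1/500}$. The *flux* of a cycle is the argument of the product of its entries. Call an edge good if its modulus is at least $\varrho$. Call a cycle good if its flux $\vartheta$ has $|\sin\vartheta|\ge\varrho$. We require three properties.

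1. All edges, 3-cycles and 4-cycles in $Q$ are good.
2. Each $x\notin Q$ has a triple $T\subset Q$ joined to it by good edges, such that all 3- and 4-cycles in $Q\cup\{x\}$ that enter and leave $x$ through $T$ are good.
3. For distinct $x,y\notin Q$, not both columns, some cycle $xayb$ with $a,b\in Q$ is good and has good edges.

Reveal boundedly many rows one at a time, before normalization. Their overlaps with earlier rows and their entries in one column are linear forms on a sphere. These forms have the nondegenerate covariance found in Lemma S1. So, outside a negligible event, their joint density is bounded and they are $\lesssim1$.

Up to a polylogarithmic factor, failure probabilities can therefore be computed for independent uniform points in a disk. Property 1 fails with probability $\tilde O(\varrho)$. Given the entries on $Q$, disjoint triples or pairs are independent trials for properties 2 and 3. These fail with probability $\tilde O(\varrho^{\lfloor|Q|/3\rfloor})$ for each $x,y$. A large constant $|Q|$ allows a union bound.

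Next consider a set of nodes whose edges, 3-cycles and 4-cycles are all good. Suppose another array with entries $\lesssim1$ has the same data up to $\varepsilon\le\varrho^7$. The moduli then agree to $\varepsilon/\varrho$, and the cosines of triangle fluxes agree to $\tilde O(\varepsilon\varrho^{-4})$. So each triangle flux agrees up to sign, with error $\tilde O(\varepsilon\varrho^{-5})$.

The four oriented fluxes of a tetrahedron sum to zero modulo $2\pi$. If the signs differed, twice the flux of a 3-cycle or 4-cycle would be $\tilde O(\varepsilon\varrho^{-5})$ modulo $2\pi$, contradicting goodness. Thus all signs agree. Matching phases on the edges at one node shows that the arrays agree to $\tilde O(\varepsilon\varrho^{-7})$, up to rephasing and conjugation. For $\varepsilon>\varrho^7$ this bound is trivial.

The procedure fits the entries on $Q$, then those from each $x$ to $Q$, and then each remaining $h_{xy}$. Each fit minimizes the largest local misfit with the earlier entries held fixed. It involves boundedly many variables, so grid search suffices.

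We may assume that the local error $\varepsilon$ is at most $\varrho^{25}$. The first fit has error $\tilde O(\varepsilon\varrho^{-7})$. For the second, apply the preceding argument to $T\cup\{x\}$. The flux of $T$ excludes conjugation, so the edges from $x$ to $T$ are correct to $\tilde O(\varepsilon\varrho^{-15})$ after rephasing $x$.

Every other $h_{xb}$ with $b\in Q$ satisfies two real linear equations from triangles through $T$. Their coefficients have modulus at least $\varrho^2$, and the angle between them is a good flux. Solving costs a factor $\tilde O(\varrho^{-3})$. Property 3 gives $h_{xy}$ at the same further cost. The total factor is $\lesssim\varrho^{-25}=\gamma^{-1/20}$.

For the last assertion, the mean of $\varepsilon_{ka}^2$ over $k,a,Q$ is $O(\varepsilon^2)$. Apply Markov's inequality in $Q$. ∎

**Lemma S3.** *Suppose $G'$ has entries $\lesssim1$ and $\|G'-G\|\le\Delta$. Each charged power sum $p$, viewed as an array in its distinct row indices, satisfies*
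$$\hbar\,\|p(G')-p(G)\|\lesssim\gamma\Delta+\Delta^2.$$
*The same bound holds for the change in $\mathrm{avg}_l(|g_{al}|^2-1)(|g_{bl}|^2-1)$.*

*Proof.* Write $\hbar p=\mathrm{avg}_l\prod_j\chi_j(g_{jl})$, and expand in the differences $\chi_j(g'_{jl})-\chi_j(g_{jl})$. Terms with at least two differences have norm $\lesssim\Delta^2$ by Cauchy–Schwarz.

A term with one difference contains an unchanged charged row $b$. As $b$ varies, the vectors $(\chi(g_{bl}))_l$ have inner products $\lesssim\hbar$, by Lemma S1(a). Bessel's inequality gains a factor $(r^{-1}+\hbar)^{1/2}\le\gamma$. The argument also applies to $\chi(z)=|z|^2-1$. ∎

## S2. The graph expansion

Fix $o$, and work with formal series in $u$ modulo all $x_j^2$. Let $\phi(z)=\log(1+z\bar z)$ and $\phi^{(p,q)}=\partial_z^p\partial_{\bar z}^q\phi$.

The Gaussian average in $Z$ acts as $\prod_j(1+x_j\partial_j\bar\partial_j)$ at $y=0$. A *graph on $S$* is a partition of the half-edges $\{\partial_j,\bar\partial_j:j\in S\}$ into vertices. Edge $j$ joins the vertices containing its two halves. Taking the logarithm keeps the connected graphs. Thus, for $S\neq\emptyset$,
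$$[x^S]W=\sum_{\Gamma\text{ connected}}\hbar^{L(\Gamma)}\prod_{v\in\Gamma}p_v(u),$$
$$p_v(u)=\hbar\sum_l\phi^{(p,q)}(ug_{ol})\prod_{\partial_j\in v}g_{jl}\prod_{\bar\partial_j\in v}\bar g_{jl}.$$
Here $L(\Gamma)$ is the number of edges outside a spanning tree, and $p,q$ count the two kinds of half-edge at $v$.

Each Taylor coefficient of $p_v$ is a constant times a power sum. That power sum is charged unless $\Gamma$ has only one vertex. A leaf equals $uh_{jo}+O(u^3)$ or its conjugate. In particular,
$$[u^2x_a]W+2=|h_{ao}|^2-2\,\mathrm{avg}_l(|g_{ol}|^2-1)(|g_{al}|^2-1),\tag{S1}$$
$$[u^2x_ax_b]W=2\,\mathrm{Re}(h_{oa}h_{ab}h_{bo})+\hbar R.\tag{S2}$$
Here $R$ is a fixed polynomial in charged power sums, plus a multiple of $\mathrm{avg}_l|g_{ol}g_{al}g_{bl}|^2$.

Let $\beta_j(u;x)$ be the generating sum of trees that have one dangling half-edge $\bar\partial_j$ and otherwise avoid edge $j$. Its coefficients are polynomials in charged power sums. It is divisible by $u$, and $[u\,x^\emptyset]\beta_j=h_{jo}$. Put
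$$\psi_k=ug_{ok}+\sum_{j\ne o}x_j\beta_jg_{jk},\qquad A_k=\psi_k\bar\psi_k.$$
Note that $\beta_j$ does not depend on $k$.

By Taylor expansion, $\hbar\phi(\psi_k)$ sums the trees in which one marked vertex is replaced by its $l=k$ term. Let $W^{(k)}$ denote $W$ with column $k$ deleted from all vertices. Expanding the deletion gives
$$W=W^{(k)}+\hbar\,\phi(\psi_k)+\hbar^2R_k.\tag{S3}$$
The coefficients of $R_k$ are fixed polynomials in $\hbar$, charged power sums and entries of column $k$.

Let $s$ be a sufficiently large constant, put $t=6s(s+1)$, and split the rows into nearly equal blocks $J_1,\dots,J_t$. Write $X^{[i]}$ for $X$ when $i$ is odd and for $\bar X$ when $i$ is even.

A *test* is a function $\tau_i$ on $J_i$ with values $\lesssim1$. It is *aimed at $(o,k)$* if it is within $\tilde O(\gamma)$ in norm of a phase times $\overline{(h_{ao}g_{ak})^{[i]}}$. Given $S$, define
$$D_i=\frac1{|J_i|}\sum_{a\in J_i\setminus(S\cup\{o\})}\tau_i(a)\frac{\partial}{\partial x_a},\qquad D_I=\prod_{i\in I}D_i.$$
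After differentiating, we set all variables $x_j$ with $j\notin S$ to zero. The product and chain rules hold because the blocks are disjoint.

**Lemma S4.** *(a) If $|I|\ge2s$ and the tests are aimed at $(o,k)$, every coefficient of $D_IW^{(k)}$ is $\lesssim\sqrt n\,\gamma^{\sqrt s/2}$.*

*(b) Let $S=\emptyset$ and $I=\{1,\dots,t\}$, with arbitrary tests. A star contributes $\lesssim\hbar\prod_i\|\tau_i\|$ to $[u^t]D_IW$. Every other graph contributes $\lesssim\hbar\eta^{1/2}$.*

*Proof.* Fix a graph, a spanning tree and a Taylor coefficient at each vertex. Freeze the indices of all edges outside the spanning tree. The edges still being averaged form a forest $F$. Call a vertex *inner* if its degree in $F$ is at least two.

Contract from the leaves inward. This bounds the value by $\tilde O(\hbar^L)$ times the product of the norms of the vertices as multilinear forms.

An inner vertex has norm $\lesssim\eta^{1/2}$. To see this, fix all but two of its indices. Distinct rows of the resulting matrix have inner products $\lesssim\eta$ by Lemma S1(b), so Bessel's inequality applies. Deleting column $k$ changes the entries by only $\tilde O(\hbar)$.

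A vertex whose degree in $F$ is at least a constant $d_0(\delta)$ has norm $\lesssim\hbar$. Indeed, split its edges into two halves. On each half, the tensor products belonging to different columns have inner products $\lesssim\eta^{\lfloor d_0/2\rfloor}\le n^{-2}$. Now apply Cauchy–Schwarz and Bessel's inequality to the sum over columns.

For (b), this proves the bound for stars. Any other tree has at least two inner vertices. Either one of them has degree at least $d_0$, or there are at least $t/d_0$ of them. Both cases give the claim when $s$ is large. A graph with $L=1$ has an inner vertex. A graph with $L\ge2$ contributes $\lesssim\hbar^2$.

For (a), graphs with $L\ge s$ contribute $\lesssim\sqrt n\,\hbar^s$. Otherwise $F$ has at least $s$ edges. An isolated edge of $F$ gives a factor $\lesssim\gamma$, because the entry of column $k$ in its test has no partner. So we are done if the inner vertices and isolated edges together number at least $\sqrt s/2$.

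If they do not, some inner vertex has at least $\sqrt s$ leaf neighbours in $F$. Expand that vertex as a sum over $l\ne k$, and average the edges to those neighbours first. Each average is $\lesssim\gamma$, again because the entry of column $k$ has no partner. The total is $\lesssim\hbar n\gamma^{\sqrt s}$. ∎

## S3. Finding every column approximately

In this section and the next, the coefficients of $W$ are treated as known. A sufficiently small inverse-polynomial error in them is absorbed in all the stated bounds.

The corrections in (S1) and (S2) are $\lesssim\hbar$. Lemma S2, applied to the rows, therefore gives an estimate $h^0$ with entrywise error $\lesssim\eta$. Rephase and, if necessary, conjugate $G$ to match it.

Put $v_{k,i}=(g_{ak}^{[i]})_{a\in J_i}$. For $a_i\in J_i$, define the measurable tensor
$$\mathbf T(a_1,\dots,a_t)=\frac{\mathrm{avg}_o\Big([u^tx_{a_1}\cdots x_{a_t}]W\ \prod_i\overline{(h^0_{a_io})^{[i]}}\Big)}{\hbar\,\sigma^t\,\phi^{(t/2,t/2)}(0)}.$$
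Terms with $o\in\{a_1,\dots,a_t\}$ are set to zero.

**Proposition S5.** *With probability $1-n^{-\omega(1)}$, one can compute from $\mathbf T$, in polynomial time, vectors $z_{k,i}$ for $k\le n$ and $i\le t/3$ with the following property. Their entries are $\lesssim1$, and after one permutation of the columns each $z_{k,i}$ is within $\tilde O(\gamma)$ of a phase times $v_{k,i}$.*

*Proof.* **The contribution of one column.** Insert (S3) into $\mathbf T$, and consider a marked tree in $\phi(\psi_k)$. Replace $h^0$ by $h$, at cost $\tilde O(\eta)$.

By Lemma S1(b), the average over $o$ is $\lesssim\eta$ unless every weight has a partner. The partner of weight $i$ must be an unmarked leaf on edge $a_i$, with the matching orientation. So only one star survives, and it is marked at its center. At order $u^t$, Lemma S1(c) evaluates its contribution as $\bigotimes_iv_{k,i}+\tilde O(\eta)$.

Group the slots into three consecutive thirds. Let $V_1,V_2,V_3$ be the normalized tensor products of the $v_{k,i}$ on them. Contracting the $W^{(k)}$ part of $\mathbf T$ with any one $V_p$ applies tests aimed at $(o,k)$. By Lemma S4(a), the result is $\lesssim\eta$. Thus, for every $k$,
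$$\mathbf T=Y+w\,V_1\otimes V_2\otimes V_3+E,\tag{S4}$$
where $Y\in V_1^\perp\otimes V_2^\perp\otimes V_3^\perp$, $w=1+\tilde O(\eta)$ and $\|E\|\lesssim\eta$.

**A list of candidates.** Following Ref. [11], cap the singular values at 2, first in the flattening $1|23$ and then in $2|13$. The second operation acts by a contraction on the second factor, so it preserves the first bound. Both operations are projections onto convex sets, and both respect the orthogonal sum of the first two terms in (S4). The result $\mathbf T'$ therefore still has the form (S4).

Contract the third factor of $\mathbf T'$ with a standard complex Gaussian vector. We use the following bound [14, Thm. 1.5]. For $d_1\times d_2$ matrices $M_p$ and independent standard real Gaussians $\xi_p$,
$$\Pr\Big(\Big\|\sum_p\xi_pM_p\Big\|_{\rm op}\ge x\Big)\le(d_1+d_2)e^{-x^2/2v},$$
where $v$ is the larger of $\|\sum M_pM_p^\dagger\|_{\rm op}$ and $\|\sum M_p^\dagger M_p\|_{\rm op}$.

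Here $v=O(1)$. So the component of the Gaussian orthogonal to $V_3$ contributes operator norm $O(\sqrt{\log n})$ with probability at least $1/2$. Independently, with probability $n^{-O(1)}$, the component along $V_3$ is a hundred times larger than this bound. The top singular vectors then make angles of sine at most $1/10$ with $V_1$ and $V_2$.

Suppose two unit vectors make angles of sine at most $\varepsilon\le1/10$ with two of the $V_p$. By (S4), contracting $\mathbf T'$ with them gives the third up to an angle of sine at most $3\varepsilon^2+\tilde O(\eta)$. After $O(\log n)$ cyclic updates, all three are known to $\tilde O(\eta)$ up to phase.

Take the top singular vector in each of the $t$ slots, and clip its entries. This gives a candidate $z=(z_1,\dots,z_t)$ with $\|z_i\|\le1$. Polynomially many trials produce an $\tilde O(\eta)$-accurate candidate for every column.

**Removing false candidates.** We claim that every candidate satisfies
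$$\Big\langle\bigotimes_iz_i,\mathbf T\Big\rangle=\sum_l\prod_i\langle z_i,v_{l,i}\rangle+\tilde O(\eta^{1/2}).\tag{S5}$$
By Lemma S4(b), we may keep only the stars and replace $h^0$ by $h$. In the term of a star with center column $l$, an odd slot contains
$$\sigma g_{al}+(|h_{ao}|^2-\sigma)g_{al}\qquad\text{or}\qquad\bar h_{ao}^2\bar g_{al}.$$
Even slots contain the conjugates. Choosing the term with $\sigma$ in every slot gives the main term of (S5).

In any other term, some slot contains $|h_{ao}|^2-\sigma$, $h_{ao}^2$ or $\bar h_{ao}^2$. Split the slots into two halves, the first containing that slot. Index the tensor products on the first half by $(o,l)$. By Lemma S1(c), their inner products are $\lesssim\eta^{t/2}$ for different $l$, and $\lesssim\eta$ for equal $l$ and different $o$.

Bessel's inequality bounds $\mathrm{avg}_o\sum_l$ of their squared overlaps with $z$ by $\tilde O(\eta)$. On the second half, the corresponding sum over $l$ is $\lesssim1$ for each $o$. Cauchy–Schwarz proves (S5).

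Keep a candidate if the left side of (S5) has modulus at least $1-\eta^{1/3}$. All accurate candidates are kept. Conversely, Bessel's inequality on the last two thirds bounds the sum in (S5) by
$$(1+\tilde O(\eta))\max_l\prod_{i\le t/3}|\langle z_i,v_{l,i}\rangle|.$$
So each kept candidate is within $O(\eta^{1/6})=O(\gamma)$ of a single column on all the first $t/3$ blocks, up to phases.

Distinct columns are almost orthogonal on $J_1$. Clustering by overlap therefore gives exactly $n$ clusters. Retain one candidate from each. ∎

For the rest of the algorithm, fix the tests $\tau_i(a)=\overline{(h^0_{ao})^{[i]}z_{k,i}(a)}$, for $i\le t/3$. They are aimed at $(o,k)$.

## S4. Refining the estimate

An *estimate of order $D$ and error $\Delta$* consists of clipped estimates of $G$ and of all coefficients $[u^ex^S]\beta_j$ with $e,|S|\le D$, for every $o$. We require that, after a common rephasing of the truth, every error array has norm at most $\Delta$. For $\beta$, the norm averages over distinct $o,j,S$, with $e$ and $|S|$ fixed.

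Put $\nu=n\gamma^{\sqrt s/2}$.

**Proposition S6.** *Let $D\ge1$ be bounded. Each of the following can be done in polynomial time, with failure probability $n^{-\Omega(1)}$.*

*(a) Compute an estimate of order $D$ and error $\lesssim\gamma^{9/10}$.*

*(b) Given an estimate of order $D+2s+4$ and error $\Delta$, compute one of order $D$ and error*
$$\lesssim\gamma^{-1/10}(\gamma\Delta+\Delta^2+\nu).$$

*Proof.* We prove (b), and then indicate the change for (a). Put $\varepsilon=\gamma\Delta+\Delta^2+\nu$. Norms below average over $o,S,k$.

**Step 1: isolate a principal term.** Let $I$ consist of $p\in\{s,s+1\}$ odd blocks and $p$ even blocks. Put $b_i=D_i\psi_k$ for odd $i$, and $b_i=D_i\bar\psi_k$ for even $i$. Equation (S3), Lemma S4(a) and the chain rule give
$$\hbar^{-1}D_IW=\underbrace{\phi^{(p,p)}(\psi_k)\prod_{i\in I}b_i}_{P_I}+E_I+\hbar D_IR_k+\tilde O(\nu).\tag{S6}$$

Each coefficient of $E_I$ is a sum of products of coefficients of $\psi_k$, $\bar\psi_k$ and their tested derivatives. Every product contains an *irregular* factor. This means a coefficient of some $D_{I'}\psi_k$ or $D_{I'}\bar\psi_k$, with $I'\ne\emptyset$, other than the $b_i$.

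Evaluate $R_k$ on $G'$, clipping its power sums. By Lemma S3, this approximates $\hbar D_IR_k$ to $\tilde O(\varepsilon)$ in norm. Evaluate $E_I$ on $(G',\beta')$. We claim that this too has error $\lesssim\varepsilon$.

All factors are $\lesssim1$ and have error $\lesssim\Delta$. Replace them by their estimates one at a time, with an irregular factor last. It then suffices to prove two facts about irregular factors: their true values are $\lesssim\gamma$ pointwise, and their errors are $\lesssim\varepsilon$ in norm.

By conjugation, consider $D_{I'}\psi_k$. Its coefficients are sums of tested averages of $\beta g_{jk}$, where $\beta$ denotes a coefficient of $\beta_j$. Replacing a test by the vector at which it is aimed changes the value by $\tilde O(\gamma)$ and the error by $\tilde O(\gamma\Delta)$. There are two cases.

*Case 1: some averaged index $a$ differs from $j$.* The entry of column $k$ in its test has no partner. So the tested average of $\beta$ over $a$ is $\lesssim\gamma$, which gives the pointwise bound. Now write
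$$\beta'g'_{jk}-\beta g_{jk}=\beta(g'_{jk}-g_{jk})+(\beta'-\beta)g'_{jk}.$$
The first term contributes $\lesssim\gamma\Delta$ by the same bound.

In the second, $g'_{jk}$ is bounded and does not depend on $a$, while $\beta'-\beta$ does not depend on $k$. The vectors $(g_{ak})_a$ for different $k$ have inner products $\lesssim\eta$. Bessel's inequality over $k$ gains a factor $\eta^{1/2}\le\gamma$.

*Case 2: $I'$ is a single even block, and $j=a$ is its index.* The quantity is $\mathrm{avg}_a\,h_{ao}g_{ak}\,\beta g_{ak}$. It is $\lesssim\eta$, because $g_{ak}$ has no partner. Its error has three parts.

- For $(\beta'-\beta)g_{ak}$, use Bessel's inequality over $k$, with the vectors $(g_{ak}^2)_a$.
- For $\beta(g'_{ak}-g_{ak})$, use Bessel's inequality over $o$, with the vectors $(h_{ao}\beta)_a$. For $o\ne o'$, their inner product is $\lesssim\eta$ because $h_{ao}$ has no partner. Indeed, the other factor for $o$ that involves row $a$ has the same charge in that row, and the factors for $o'$ do not involve row $o$.
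- For the product of the two errors, use Cauchy–Schwarz in $a$. One resulting factor depends only on $(o,S)$, and the other only on $k$. The norm is therefore $\lesssim\Delta^2$.

This proves the claim. So (S6) gives the coefficients of $P_I$ to $\tilde O(\varepsilon)$ in norm.

**Step 2: cancel the $b_i$.** The series of the logarithm gives
$$\phi^{(p,p)}(z)=\phi^{(p,p)}(0)F_p(|z|^2),\qquad F_p(A)=1-p(p+1)A+O(A^2),$$
with $\phi^{(p,p)}(0)\ne0$. Each $b_i$ is divisible by $u$. By Lemma S1(c), the constant term of $b_i/u$ has modulus $\sigma+\tilde O(\gamma)$. Hence
$$\ell_I=\frac{P_I}{u^{2p}\phi^{(p,p)}(0)}=F_p(A_k)\prod_{i\in I}\frac{b_i}u$$
has a constant term bounded away from zero.

The first $t/3$ blocks form $s(s+1)$ odd–even pairs. Partition them once into $s+1$ sets of $s$ pairs, and once into $s$ sets of $s+1$ pairs. Divide the product of the $\ell_I$ over the first partition by their product over the second. Every $b_i$ cancels, leaving
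$$\frac{F_s(A_k)^{s+1}}{F_{s+1}(A_k)^s}=1+s(s+1)A_k+O(A_k^2).$$

This series can be inverted. Each coefficient of $A_k$ is therefore a fixed rational function of coefficients of the $\ell_I$, with only their constant terms in the denominator.

Evaluate these functions on the clipped estimates. Return zero if an estimated constant term has modulus below $\sigma^{2p}/2$. The pointwise error grows by a factor $\lesssim1$. We obtain $[u^ex^S]A_k$, for $e,|S|\le D+1$, to $\tilde O(\varepsilon)$ in norm.

**Step 3: update $G$.** The coefficients
$$[u^2]A_k=|g_{ok}|^2,\qquad[u^2x_j]A_k=2\,\mathrm{Re}(h_{kj}h_{jo}h_{ok})$$
give the cycle data involving a column. The other cycle data come from (S1) and (S2), with the corrections evaluated on $G'$ and clipped. By Lemma S3, they also have error $\lesssim\varepsilon$.

Apply Lemma S2 with a fresh set $Q$. Resolve conjugation by matching the sign of one triangle flux in $Q$ to that of $h^0$. This gives $G''$ with error $\lesssim\gamma^{-1/10}\varepsilon$, after rephasing the truth. Rephasing multiplies $h_{ao}g_{ak}$ by a phase independent of $a$, so the tests remain aimed.

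**Step 4: update $\beta$.** For fixed $e,o,S$,
$$[u^ex^S]A_k=\sum_{(a,b)}C_{ab}\,g_{ak}\bar g_{bk}.$$
The sum runs over $(o,o)$ and the ordered pairs of distinct elements of $S\cup\{o\}$. The coefficients $C_{ab}$ are $\lesssim1$ and independent of $k$. For $j\in S$,
$$C_{jo}=[u^{e-1}x^{S\setminus\{j\}}]\beta_j.$$

By Lemma S1(a), the vectors $(g_{ak}\bar g_{bk})_k$ have squared norms at least $1/2$ and mutual inner products $\lesssim\hbar$. Fit the $C_{ab}$ by least squares over $k$, using $G''$ and the known bounds on the coefficients.

Compare the minimizer with the true coefficients. This bounds its error by $\tilde O(1)$ times the error in $A_k$ plus the errors in the rows $S\cup\{o\}$ of $G''$, all in norm over $k$. Averaging over $o,S$ proves (b).

For (a), use zero in place of every correction in (S1), (S2) and (S6). These corrections are $\lesssim\gamma$ pointwise, and $\nu\le\gamma$ for large $s$. Steps 2–4 then apply with $\varepsilon=\gamma$. ∎

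## S5. Sample complexity and proofs of Theorem 1 and Corollary 2

Choose $s$ large enough for the preceding arguments and for $\nu\le n^{-2C-1}$. Start from Proposition S6(a), and apply part (b) repeatedly. The error bounds stay $\lesssim\gamma^{9/10}$, so they satisfy
$$\Delta_{\rm new}\le\gamma^{1/2}\Delta+\nu/\gamma.$$
After $O(C/\delta)$ rounds, the error is at most $n^{-2C}$. Each round lowers the order by $2s+4$, so a bounded initial order suffices. The total failure probability is $n^{-\Omega(1)}$.

Only coefficients of $W$ of bounded order are used. By (1), they are polynomials in count moments of bounded order and in the numbers $n/\mathbb EN_j$. The counts are at most $n$, and $\mathbb EN_j\ge n^{-O(1)}$. Hoeffding's inequality therefore gives all these coefficients to any prescribed inverse-polynomial accuracy from polynomially many samples. Every array has polynomial size, and every numerical step needs only inverse-polynomial precision.

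Return $B'_{jk}=(\widehat{\mathbb EN_j}/n)^{1/2}g'_{jk}$. Since $\mathbb EN_j\le1$, we have $d(B',B)=O(\sqrt r\,n^{-2C})\le n^{-C}$. This proves Theorem 1. ∎

For Corollary 2, rescale $B'$ to a contraction. This at most doubles its operator-norm error $\varepsilon$. The isometries
$$\begin{pmatrix}B\\ \sqrt{I-B^\dagger B}\end{pmatrix},\qquad\begin{pmatrix}B'\\ \sqrt{I-B'^\dagger B'}\end{pmatrix}$$
realize the two networks, with the last $n$ modes discarded. After applying the symmetries, they differ by $O(\sqrt\varepsilon)$ in operator norm. Their $n$-th tensor powers differ by $O(n\sqrt\varepsilon)$, which bounds both the trace distance and the total variation distance. Applying Theorem 1 with a larger $C$ completes the proof. ∎
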